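\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sA}{\mathcal A}
\newcommand{\sS}{\mathcal S}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\hu}{\widehat u}
\newcommand{\ls}{\widehat\beta_{LS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{A short consistency proof for variational penalized credible regions in Bayesian grouped regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consistency theorem of Yu and Dang (2026) for variational grouped penalized credible regions, with a necessary correction to its statement. The credible region lies between two balls centered at the true coefficient vector. The outer ball bounds the error and retains the signals. The inner ball, through one convex combination, excludes all inactive groups at once. Parameter consistency, the upper bound on the rate and the absence of false positives follow under the original assumptions. The other two assertions, the lower bound on the rate and the absence of false negatives, are false under those assumptions alone. We prove them under the signal condition that the original proof uses without stating it, and show that the constant in this condition cannot be lowered.
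\end{abstract}

\section{Introduction}
Suppose that $n$ centered responses follow the linear model
\begin{equation}\label{model}
y=X\beta+\epsilon=\sum_{g=1}^G X_g\beta_g+\epsilon,
\end{equation}
where $\beta_g\in\mathbb R^{p_g}$ and $p=\sum_g p_g$. A block $X_g$ may code the levels of a factor or the spline basis of a covariate. Grouped variable selection asks which of the vectors $\beta_g$ are nonzero.

A continuous prior does not answer this question directly, because its posterior produces no exact zeros. \citet{BR} obtain zeros by minimizing an adaptively weighted $\ell_1$ norm over a credible ellipsoid, and prove selection consistency for fixed $p$. \citet{ZB} study global-local priors and growing $p$. \citet{YD} extend the method to groups. They use the grouped horseshoe prior of \citet{Xu} and compute the ellipsoid by coordinate ascent variational inference (CAVI). Their Theorem~1 asserts an exact rate of estimation and consistent selection after any fixed number $t\ge2$ of CAVI cycles.

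The only earlier proof known to us is theirs, which extends the argument of \citet{ZB} and has eight lemmas. Its hardest part concerns false positives. It compares the estimator with the solution of a second, restricted optimization problem. It then treats one coordinate as an implicit function of the others on the boundary of the ellipsoid, and estimates the derivative of that function in order to contradict the Karush--Kuhn--Tucker conditions.

In this paper we replace that part by an elementary fact. If a convex set contains a ball with center $\gamma$ and radius $h$, then a minimizer of $K(\beta)=\sum_g w_g\norm{\beta_g}$ over the set uses only groups with $hw_g\le K(\gamma)$. Its proof moves the minimizer along a segment toward a point of the ball. This device comes from the theory of error bounds under Slater's condition \citep{Rob}; see also \citet{Ber}. The principle that large adaptive weights remove inactive variables is that of \citet{Zou} and, for groups, \citet{WL}.

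The argument has three consequences. (i) The whole proof, including the analysis of CAVI, reduces to two short lemmas and needs no derivative, multiplier or auxiliary optimization problem. (ii) The conclusions hold simultaneously over all groups, with explicit constants. (iii) The inequality that excludes inactive groups also excludes some weak active groups which the assumptions of \citet{YD} allow. \emph{Their theorem is therefore false as printed.} We prove all of its conclusions once the missing condition, (B6) below, is made explicit, and we state what remains true without it.

Sections~\ref{setup} and~\ref{cavi} define the model and the estimator. Section~\ref{theory} states the results, and Section~\ref{conc} concludes. Supplementary sections A and B contain the complete consistency proof. Section C explains why the correction is needed.

\section{Problem setup}\label{setup}
Let $\beta^0$ be the true coefficient vector, and put
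\[
u_g^0=\norm{\beta_g^0},\qquad \sA^0=\{g:u_g^0>0\},\qquad u_{\min}=\min_{g\in\sA^0}u_g^0 .
\]
Norms are Euclidean for vectors and spectral for matrices. The design, the groups and $\beta^0$ may all depend on $n$.

Model \eqref{model} is fitted with working errors $N(0,\varsigma^2I_n)$ and the grouped horseshoe prior
\[
\beta_g\mid\varsigma^2,\lambda_g\sim N(0,\tau\varsigma^2\lambda_g^{-1}I_{p_g}),\qquad
\lambda_g\mid\nu_g\sim\mathrm{Ga}(\tfrac12,\nu_g),\qquad \nu_g\sim\mathrm{Ga}(\tfrac12,1).
\]
Here $\tau>0$ is a tuning parameter, and $\varsigma^2\sim\mathrm{InvGa}(r,s)$ with $r,s$ fixed. The prior enters the proof only through the updates of the next section.

\section{Coordinate ascent variational inference}\label{cavi}
After $t$ cycles, the variational law of $\beta$ is $N(\mu^{(t)},\Sigma^{(t)})$. Let $m_g^{(t)}$ and $1/v^{(t)}$ be the variational means of $\lambda_g$ and $1/\varsigma^2$. Define
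\begin{gather*}
M^{(t)}=\tau^{-1}\mathrm{BlockDiag}\{m_g^{(t)}I_{p_g}\},\qquad W^{(t)}=X^\top X+M^{(t)},\\
Q_t(\beta)=\norm{y-X\beta}^2+\beta^\top M^{(t)}\beta .
\end{gather*}
For $t\ge0$ the updates are
\begin{align}
m_g^{(t+1)}&=(p_g+1)\left\{\frac{2}{1+m_g^{(t)}}+\frac{\norm{\mu_g^{(t)}}^2+\tr\Sigma_{gg}^{(t)}}{\tau v^{(t)}}\right\}^{-1},\label{upm}\\
\mu^{(t+1)}&=(W^{(t)})^{-1}X^\top y,\label{upmu}\\
v^{(t+1)}&=\frac{2s+Q_t(\mu^{(t)})+\tr(W^{(t)}\Sigma^{(t)})}{2r+n+p},\label{upv}\\
\Sigma^{(t+1)}&=v^{(t+1)}(W^{(t+1)})^{-1}.\label{upS}
\end{align}
This is the iteration analyzed in Lemma~7 of \citet{YD}. Their pseudocode can differ from it in the first update of the mean, a point treated in Section~\ref{first}.

\subsection{Variational grouped penalized credible region}
Given a threshold $C^{(t)}$, the credible region is
\[
\sS^{(t)}=\{\beta:(\beta-\mu^{(t)})^\top(\Sigma^{(t)})^{-1}(\beta-\mu^{(t)})\le C^{(t)}\}.
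\]
Let $\hu_g>0$ be the mean of $\norm{\beta_g}$ under $N(\mu^{(t)},\Sigma^{(t)})$.\footnote{The supplement of \citet{YD} works with $\hu_g=\norm{\mu_g^{(t)}}$. Our proof covers this choice too, since \eqref{weights} holds for both. An infinite weight is then read with the convention $\infty\cdot0=0$, under which Lemma~\ref{ball} remains valid whenever $K(\gamma)<\infty$.} The estimator $\tb^{(t)}$ is any minimizer over $\sS^{(t)}$ of
\[
K(\beta)=\sum_{g=1}^Gw_g\norm{\beta_g},\qquad w_g=\sqrt{p_g}/\hu_g^2,
\]
and the selected set is $\sA^{(t)}=\{g:\tb_g^{(t)}\ne0\}$.

\section{Theoretical justification}\label{theory}
Limits are taken as $n\to\infty$ with $t$ fixed. An event holds \emph{with high probability} if its probability tends to one. We write $B(\gamma,h)$ for the closed ball with center $\gamma$ and radius $h$, and $\ls$ for the least squares estimator. As in \citet{YD}, $Z_n\asymp z_n$ means that $Z_n=O_p(z_n)$ and $\liminf\bP(|Z_n|\ge\zeta z_n)>0$ for some $\zeta>0$. Put
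\[
\delta=\sqrt{p/n}.
\]
In this notation, the assumptions of \citet{YD} are as follows.
\begin{enumerate}
\item[(B1)] \emph{Dimensions.} $p=o(n)$, and $\max_gp_g\le\bar p$ for a constant $\bar p$.
\item[(B2)] \emph{Errors.} $y=X\beta^0+\epsilon$, where $\epsilon\sim N\{0,\sigma^2(I_n-n^{-1}\mathbf 1\mathbf 1^\top)\}$ is independent of $X$ and $\sigma>0$. There are $o(p)$ active predictors.
\item[(B3)] \emph{Design.} The eigenvalues of $X^\top X/n$ lie in $[d_{\min}-o(1),\,d_{\max}+o(1)]$, where $0<d_{\min}\le d_{\max}<\infty$.
\item[(B4)] \emph{Largest signal.} $\max_gu_g^0=O(1)$.
\item[(B5)] \emph{Small signals and threshold.} There are deterministic sequences $a_n^\star,b_n\to\infty$ with $a_n^\star b_n\delta^2\to0$, and constants $E_0,E_1,c\in(0,\infty)$, such that
\[
\sum_{g\in\sA^0}\frac1{u_g^0}\le\frac{E_0}{\delta},\qquad
\sum_{g\in\sA^0}\frac1{(u_g^0)^2}\le\frac{E_1}{\delta^2\sqrt{a_n^\star}},\qquad
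\frac{C^{(t)}}{p\,a_n^{(t)}}\to c,
\]
where $a_n^{(t)}=a_n^\star b_n^{1/(t+1)}$.
\end{enumerate}
For a random design, (B3) is understood almost surely and expectations are conditional on $X$. From their initialization we need only the following conditions, denoted by (\#):
\begin{itemize}
\item the $m_g^{(0)}$ are nonnegative and uniformly bounded, $v^{(0)}>0$, and $1/\tau=O_p\{(a_n^{(0)})^{1/2}\}$;
\item $\norm{\mu^{(0)}-\ls}^2=o_p\{1/(a_n^{(0)}\delta^2)\}$;
\item $\Sigma^{(0)}$ is positive definite and $\norm{\Sigma^{(0)}}=O\{1/(a_n^{(0)}p)\}$.
\end{itemize}

The radius of the credible region will be of order
\[
\rho_t=\sqrt{a_n^{(t)}p/n}.
\]
By (B5), $\rho_t\to0$ and $\delta=o(\rho_t)$. Theorem~1 of \citet{YD} asserts that, under the above assumptions and for all $t\ge2$,
\begin{equation}\label{claim}
\norm{\tb^{(t)}-\beta^0}\asymp\rho_t\qquad\text{and}\qquad\bP(\sA^{(t)}=\sA^0)\to1 .
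\end{equation}
Their proof relies on one further condition.
\begin{enumerate}
\item[(B6)] \emph{Signals exceed the radius.} $\sA^0\ne\emptyset$ and $\liminf u_{\min}/\rho_t>\sigma\sqrt{c/d_{\min}}$.
\end{enumerate}
Indeed, their Lemma~6 uses the inequality $\norm{\mu_g^{(t)}}^2>C^{(t)}v^{(t)}/(nd_{\min})$ for active $g$. Asymptotically this is (B6), apart from the case of equality. They deduce it from $u_g^0\ne0$ and $\rho_t\to0$, which is valid when the signals stay away from zero. But (B5) gives only
\begin{equation}\label{umin}
u_{\min}\ge E_1^{-1/2}(a_n^\star)^{1/4}\delta,
\end{equation}
and the right side is $o(\rho_t)$.

\begin{theorem}\label{main}
Assume (B1)--(B5) and (\#). Fix $t\ge2$ and constants $0<k_1<\sigma\sqrt{c/d_{\max}}$ and $k_2>\sigma\sqrt{c/d_{\min}}$. With high probability, every minimizer $\tb^{(t)}$ satisfies
\begin{gather}
\min\{k_1\rho_t,\norm{\beta^0}\}\le\norm{\tb^{(t)}-\beta^0}\le k_2\rho_t,\label{rate}\\
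\{g:u_g^0>k_2\rho_t\}\subseteq\sA^{(t)}\subseteq\sA^0.\label{select}
\end{gather}
In particular, $\tb^{(t)}$ is parameter-consistent. If (B6) also holds, then so do both assertions in \eqref{claim}.
\end{theorem}
\begin{proof}[Outline]
After two cycles, $B(\beta^0,k_1\rho_t)\subseteq\sS^{(t)}\subseteq B(\beta^0,k_2\rho_t)$. The outer ball gives the upper bound and the first inclusion. The inner ball gives the lower bound and the second inclusion. The full proof is in Section~\ref{proofmain}.
\end{proof}

Condition (B6) is automatic when the active signals are bounded away from zero. Moreover, it can be met for \emph{every} model with $\sA^0\neq\emptyset$ that (B1)--(B5) allow, by changing only the tuning. Replace both $a_n^\star$ and $b_n$ by $(a_n^\star)^{1/5}$, and choose the threshold and the initialization according to the new sequences. Then (B5) still holds. The new $\rho_t$ is at most $(a_n^\star)^{1/5}\delta$, which is $o(u_{\min})$ by \eqref{umin}. Thus \eqref{claim} holds for all $t\ge2$ with this tuning.

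Under (B6), the bounds \eqref{rate} also give Theorem~2 of \citet{YD}, because the ratio of the errors at cycles $t+1$ and $t$ is $O_p(\rho_{t+1}/\rho_t)=o_p(1)$. The next result shows that (B6) cannot be omitted.

\begin{theorem}\label{sharp}
Assume (B1)--(B5) and (\#), and fix $t\ge2$.
\begin{enumerate}
\item[(i)] The rate in \eqref{claim} holds if and only if $\liminf\norm{\beta^0}/\rho_t>0$.
\item[(ii)] If $\sA^0\ne\emptyset$ and $|\sA^0|\,u_{\min}=o(\rho_t)$, then $\bP(\sA^{(t)}=\sA^0)\to0$.
\item[(iii)] Each assertion in \eqref{claim} fails for some model with $\sA^0\neq\emptyset$ that satisfies all the assumptions of \citet{YD}. The constant in (B6) cannot be replaced by a smaller multiple of itself.
\end{enumerate}
\end{theorem}
\begin{proof}[Outline]
Parts (i) and (ii) are read off from the proof of Theorem~\ref{main}, and an orthogonal design gives (iii). See Section~\ref{proofsharp}.
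\end{proof}

\section{Conclusion}\label{conc}
Consistency rests on two properties of the variational posterior. Its credible region is convex and lies between two balls about $\beta^0$ with radii of order $\rho_t$, and it estimates the group norms with an error of smaller order $\delta$. Neither the elliptical shape nor the horseshoe prior plays any further role. The radius also governs which signals survive, and this is why the threshold must be tied to the weakest signal.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Variable selection over a generic convex region}
\begin{lemma}\label{ball}
Let $K(\beta)=\sum_gw_g\norm{\beta_g}$ with positive weights, and let $\tb$ minimize $K$ over a convex set $\sS\supseteq B(\gamma,h)$, where $h>0$. If $\tb_g\ne0$, then $hw_g\le K(\gamma)$.
\end{lemma}
\begin{proof}
Let $z$ agree with $\tb$ on group $g$ and vanish elsewhere, and put $\theta=\norm z/(h+\norm z)$. By convexity, $\sS$ contains
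\[
(1-\theta)\tb+\theta\Bigl(\gamma-\frac{hz}{\norm z}\Bigr)=(1-\theta)(\tb-z)+\theta\gamma .
\]
Minimality and the triangle inequality for $K$ now give
\[
K(\tb)\le K(\tb-z)+\theta K(\gamma)\le K(\tb)-w_g\norm z+\frac{\norm z}{h}K(\gamma).\qedhere
\]
\end{proof}

\section{Properties of the CAVI iterates}
The bound on $m_g^{(t)}$ and the ridge identity in the next proof also appear in \citet{YD}. We derive everything that is used.

\begin{lemma}\label{iter}
Assume (B1)--(B5) and (\#). For each fixed $t\ge2$,
\[
\norm{M^{(t)}}=o_p(1/\delta),\qquad\norm{\mu^{(t)}-\beta^0}=O_p(\delta),\qquad v^{(t)}=\sigma^2+o_p(1).
\]
\end{lemma}
\begin{proof}
By \eqref{upm}, $0\le m_g^{(t+1)}\le\bar p\,(1+m_g^{(t)})$. Hence $\norm{M^{(t)}}=O(1/\tau)=o_p(1/\delta)$ for each $t\ge0$. By (B3), $\norm{W^{(t)}}=O_p(n)$ and $\norm{(W^{(t)})^{-1}}=O_p(1/n)$.

We have $\bE\norm{X^\top\epsilon}^2\le\sigma^2\tr(X^\top X)=O(np)$, and $\norm{\beta^0}=O(\sqrt p)$ by (B4). So, for $t\ge0$,
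\[
\norm{\mu^{(t+1)}-\beta^0}=\norm{(W^{(t)})^{-1}(X^\top\epsilon-M^{(t)}\beta^0)}
=O_p\Bigl(\frac{\sqrt{np}+\sqrt n}{n}\Bigr)=O_p(\delta).
\]
Replacing $M^{(t)}$ by $0$ gives the same bound for $\ls$. Thus (\#) yields $\norm{\mu^{(0)}-\beta^0}=o_p(1/\delta)$.

Since $\norm\epsilon^2\sim\sigma^2\chi^2_{n-1}$, we have $Q_t(\beta^0)=\norm\epsilon^2+o_p(p/\delta)=n\sigma^2+o_p(n)$. Also, $\sqrt{Q_t(\beta)}$ is the norm of the vector $(y-X\beta,\,(M^{(t)})^{1/2}\beta)$, so it is Lipschitz in $\beta$ with constant $\norm{W^{(t)}}^{1/2}$. Therefore
\begin{equation}\label{Q}
\sqrt{Q_t(\mu^{(t)})/n}=\sigma+o_p(1)+O_p(1)\,\norm{\mu^{(t)}-\beta^0}.
\end{equation}
Insert this in \eqref{upv}. For $t=0$ the trace is at most $p\norm{W^{(0)}}\norm{\Sigma^{(0)}}=o_p(n)$, and so $v^{(1)}=o_p(\delta^{-2})$. For $t\ge1$ the trace equals $pv^{(t)}$ by \eqref{upS}, and so
\begin{equation}\label{vrec}
v^{(t+1)}=\sigma^2+o_p(1)+O(\delta^2)\,v^{(t)}.
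\end{equation}
The last assertion follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{proofmain}
Fix $t\ge2$ and drop it from the notation. The squared semi-axes of $\sS$ are $Cv/\ell$, where $\ell$ runs over the eigenvalues of $W$. By Lemma~\ref{iter}, $Cv=n\rho^2\{c\sigma^2+o_p(1)\}$, all the $\ell/n$ lie in $[d_{\min}-o_p(1),d_{\max}+o_p(1)]$, and the center of $\sS$ is within $o_p(\rho)$ of $\beta^0$. Hence, with high probability,
\begin{equation}\label{sandwich}
B(\beta^0,k_1\rho)\subseteq\sS\subseteq B(\beta^0,k_2\rho).
\end{equation}

The outer ball gives $\norm{\tb-\beta^0}\le k_2\rho$, and therefore $\tb_g\ne0$ whenever $u_g^0>k_2\rho$. A nonzero minimizer is not interior to $\sS$, since shrinking it toward $0$ would decrease $K$. So either $\tb=0$ or $\norm{\tb-\beta^0}\ge k_1\rho$. These observations, which \citet{YD} make in terms of the ellipsoid, prove \eqref{rate} and the first inclusion in \eqref{select}.

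For the second inclusion, the triangle and Jensen inequalities give
\begin{equation}\label{weights}
\Delta:=\max_g|\hu_g-u_g^0|\le\norm{\mu-\beta^0}+\sqrt{\bar p\,\norm\Sigma}=O_p(\delta).
\end{equation}
By \eqref{umin}, with high probability $u_l^0/2\le\hu_l\le2u_l^0$ for all $l\in\sA^0$. Apply Lemma~\ref{ball} to the inner ball. Since $w_g\ge\hu_g^{-2}$, every selected group $g$ satisfies
\begin{equation}\label{key}
k_1\rho\le\hu_g^2\,K(\beta^0)\le4\sqrt{\bar p}\;\hu_g^2\sum_{l\in\sA^0}\frac1{u_l^0}.
\end{equation}
For all $g\notin\sA^0$ at once, the right side is at most $4\sqrt{\bar p}\,\Delta^2E_0/\delta=O_p(\delta)=o_p(\rho)$. Thus, with high probability, no inactive group is selected. This proves \eqref{select}.

Under (B6), choose $k_2<\liminf u_{\min}/\rho$. Then $\norm{\beta^0}\ge u_{\min}>k_2\rho>k_1\rho$ for large $n$, so \eqref{rate} and \eqref{select} give \eqref{claim}.\qed

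\section{Necessity of the correction}
Nothing in this section is used in the proof of Theorem~\ref{main}.

\subsection{Proof of Theorem~\ref{sharp}}\label{proofsharp}
(i) Sufficiency follows from \eqref{rate}. On the event \eqref{sandwich},
\begin{equation}\label{zero}
\norm{\beta^0}\le k_1\rho\quad\Longrightarrow\quad0\in\sS\quad\Longrightarrow\quad\tb=0 .
\end{equation}
So along any subsequence with $\norm{\beta^0}=o(\rho)$, the error is $o_p(\rho)$.

(ii) Take $g$ with $u_g^0=u_{\min}$. With high probability $\hu_g\le2u_{\min}$, and then the right side of \eqref{key} is at most $16\sqrt{\bar p}\,|\sA^0|\,u_{\min}=o(\rho)$. Hence this active group is omitted with high probability.

(iii) Take $p=\lfloor\sqrt n\rfloor$ groups of size one and a centered design with $X^\top X=nI_p$. Let $a_n^\star=b_n=\log n$ and $C^{(t)}=pa_n^{(t)}$, so that $c=d_{\min}=d_{\max}=1$. Start from
\[
\tau=m_g^{(0)}=v^{(0)}=1,\qquad\mu^{(0)}=\ls,\qquad\Sigma^{(0)}=I_p/(n+1).
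\]
This meets (\#). It also meets the further requirements of \citet{YD}, namely a deterministic bound on $\norm{(\Sigma^{(0)})^{-1}}$ and
\begin{equation}\label{v0}
1/v^{(0)}=(n-p)/\norm{y-X\ls}^2+O_p(1).
\end{equation}
Put $u=\delta(\log n)^{1/4}$, so that $u=o(\rho)$. Each of the following vectors satisfies (B1)--(B5) with $E_0=E_1=2$ for large $n$.
\begin{itemize}
\item For $\beta^0=(1,u,0,\dots,0)^\top$, selection consistency fails by (ii).
\item For $\beta^0=(u,0,\dots,0)^\top$, the rate fails by (i).
\item For $\beta^0=(k\rho,0,\dots,0)^\top$ with any fixed $0<k<\sigma$, apply \eqref{zero} with $k_1=k$. Then $\tb=0$ with high probability, so the constant in (B6) cannot be lowered.\qed
\end{itemize}

\subsection{The first update of the mean}\label{first}
Algorithm~1 of \citet{YD} writes the update of the mean as $\mu^{(t+1)}=\Sigma^{(t)}X^\top y/v^{(t)}$. This equals \eqref{upmu} for $t\ge1$. It also does so for $t=0$ if $\Sigma^{(0)}=v^{(0)}(W^{(0)})^{-1}$, as in the examples above.

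If the pseudocode is started from an unrelated $\Sigma^{(0)}$, two cycles need not suffice. In the setting of (iii), take $\beta^0=(1,0,\dots,0)^\top$ and $\Sigma^{(0)}=(L/n)I_p$ with $L=n/(a_n^{(0)}p)$. Then $\mu^{(1)}=L\ls$ and $v^{(2)}\ge L^2\{1+o_p(1)\}$. Every semi-axis of $\sS^{(2)}$ is at least $L\rho_2\{1+o_p(1)\}$, which diverges, so $\tb^{(2)}=0$ with high probability. This is why we follow their Lemma~7 in defining the iteration.

For this variant, started under (\#) and \eqref{v0}, Theorem~\ref{main} still holds for all $t\ge5$. By (B4) and (B5),
\[
\norm{\beta^0}^2\le\max_g(u_g^0)^3\sum_{g\in\sA^0}1/u_g^0=O(1/\delta).
\]
Since $1/v^{(0)}=O_p(1)$ and $\norm{\Sigma^{(0)}}=O(1/p)$, it follows that $\norm{\mu^{(1)}-\beta^0}=O_p(\delta^{-5/2})$. Now \eqref{Q} and \eqref{upv} give $v^{(2)}=O_p(\delta^{-5})$. The bounds on $M^{(t)}$ and $\mu^{(t)}$, and hence \eqref{vrec}, are unchanged for $t\ge2$. Three applications of \eqref{vrec} give $v^{(5)}=\sigma^2+o_p(1)$. So Lemma~\ref{iter} holds for $t\ge5$, and Section~\ref{proofmain} applies without change.

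\end{document}
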